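# Sharp Efficiency Limits for Exposure Measurement Error Correction with Causally Selected Covariates in Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Spiegelman, Wu and Wang ranked four imputation-based regression calibration (CRS) estimators under eight directed acyclic graphs (DAGs). We determine how far any regular estimator can improve on the best of them. We assume a linear structural model with independent errors and a nonzero exposure effect, and main and external validation studies drawn from one population.

For one covariate and normal data, we give the efficiency bound at every ratio of the two sample sizes. CRS attains it under six DAGs. It generally does not when the covariate affects the true exposure but not the measurement error. If such a covariate is not a risk factor, the ratio of the CRS variance to the bound tends to $(2-R^2)/R^2$ as the main study grows, and never exceeds this value. Here $R^2$ refers to the measurement error model, and the limit holds however weak the covariate is.

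For any number of covariates and unknown error distributions satisfying smoothness and tail conditions, we find the exact limit of the bound as the main study grows relative to the validation study. It is determined by the Fisher information for the scale of the true exposure, after removal of explicit nuisance scores.

## 1 Introduction

The regression calibration method of Carroll, Ruppert and Stefanski [1] fits a measurement error model (MEM) in a validation study and uses it to impute the true exposure in a main study. Tang et al. [2] classified covariates by their arrows into the true exposure, the surrogate and the outcome. For each of the eight types, they determined whether the covariate should enter the MEM, the outcome model or both. A companion paper treats the method of Rosner, Spiegelman and Willett [3].

These comparisons are among regression calibration estimators. They leave open whether the same causal assumptions support a better estimator, and how much better it could be. We answer both questions for linear structural models. The main study can never reveal the scale on which the true exposure is recorded, which gives a lower bound for all estimators. With a suitable covariate, a large main study reveals enough about the rest of the distribution to make that bound sharp. For normal errors, the residual variance of the MEM then supplies two units of Fisher information per validation participant, which CRS does not use.

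CRS is a two-sample two-stage least squares estimator. Inoue and Solon [4] established its limited-information efficiency, and our statements for DAGs 4 and 8 in Theorem 3 are essentially theirs. Zhao et al. [5] treat heterogeneous samples, and Graham et al. [6] characterize efficient influence functions for general data fusion problems. Without measurement error, Rotnitzky and Smucler [7] determined when optimal adjustment is fully efficient.

Our proofs use known identification devices: higher-order cumulants [8–10], moment recursions [11] and the method of triads [12]. Hu and Ridder [13] used an external sample on the marginal distribution of the true exposure. Approximating a score by polynomial moments is also a known technique [14]. To our knowledge, the exact limit in Theorem 2 and the bounds for DAGs 3 and 7 in Theorem 3 are new.

Section 2 describes the models and estimators. Section 3 gives the efficiency results, and section 4 evaluates them in the simulation settings of [2]. Section 5 is a discussion. Proofs are in the supplemental material (SM).

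## 2 Causal Estimand and Regression Calibration Estimators

### 2.1 Study Design and Estimand

Let $X$, $Z$ and $Y$ be the scalar true exposure, surrogate and outcome, and let $V$ be a covariate vector. The validation study records $(X,Z,V)$ on $n$ participants. The main study records $(Y,Z,V)$ on $m$ participants. The two are independent random samples from the same population. We assume

$$
\begin{aligned}
X&=a_0+a^\top V+\epsilon_x,\\
Z&=\theta_0+\theta X+\delta^\top V+\epsilon_z,\\
Y&=\beta_0+\beta X+\gamma^\top V+\epsilon_y,
\end{aligned}\tag{1}
$$

where $\beta\theta\ne0$ and $V,\epsilon_x,\epsilon_z,\epsilon_y$ are mutually independent with finite moments of all orders. The errors have mean zero and positive variances $\sigma_x^2,\sigma_z^2,\sigma_y^2$, and $\mathrm{Cov}(V)$ is nonsingular. All distributions are otherwise unknown. The estimand is $\beta$, the effect of a unit increase in $X$. We write $P$ for the true law.

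### 2.2 Directed Acyclic Graphs

Following [2], each covariate has a known type, given by its arrows into $X$, $Z$ and $Y$:

$$V_{1(--Y)},\ V_{2(-ZY)},\ V_{3(X-Y)},\ V_{4(XZY)},\ V_{5(---)},\ V_{6(-Z-)},\ V_{7(X--)},\ V_{8(XZ-)}.$$

A missing arrow sets the corresponding entry of $a$, $\delta$ or $\gamma$ to zero. We write $V_j$ for the possibly empty vector of covariates of type $j$, and $a_j$ for the matching part of $a$. The covariates may depend on one another in any way. "DAG $j$" means that $V$ is a single covariate of type $j$.

### 2.3 The CRS Estimator and the Efficiency Bound

Let $\eta=\alpha_0+\alpha_1Z+\alpha_2^\top V$ be the best linear predictor of $X$, with residual variance $\sigma^2$ and coefficient of determination $R^2$. Let $\tau^2$ be the residual variance in the linear regression of $Y$ on $(Z,V)$.

Our benchmark includes all covariates in the MEM and the risk factors (types 1–4) in the outcome model. Under each of the eight DAGs, no other valid CRS estimator in [2] is more efficient. Let $h$ be the residual of $\eta$ after linear regression on the risk factors and a constant. Suppose $m/n\to\nu\in(0,\infty)$, and put

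$$J=E[h^2]/\sigma^2,\qquad w=\nu\beta^2\sigma^2/\tau^2 .$$

With normal errors, the sandwich formula gives $\sqrt n(\hat\beta_{\rm CRS}-\beta)$ the asymptotic variance

$$v_{\rm CRS}=\beta^2\Big(\frac1{J}+\frac1{wJ}\Big).\tag{2}$$

The first term comes from the validation study and the second from the main study.

A *smooth path* is a family $P_t$ in the model, with $P_0=P$, that is differentiable in quadratic mean at $t=0$ and has each moment bounded near $t=0$. An estimator is *regular* if the limit law of $\sqrt n\{\hat\beta-\beta(P_{t/\sqrt n})\}$ under $P_{t/\sqrt n}$ is the same for all $t$ and all smooth paths. The *efficiency bound* $v(\nu)$ is the infimum of the variances of these limit laws over regular estimators.

## 3 Efficiency Limits for Measurement Error Correction

### 3.1 A Lower Bound for All Sample Sizes

We use the following condition.

- **C.1 Smoothness:** Given $(Z,V)$, $X$ has a density $p(x\mid z,v)$ that is locally absolutely continuous in $x$. Its score $\ell=\partial_x\log p(X\mid Z,V)$ satisfies $E[(1+X^2+|V|^2)\ell^2]<\infty$.

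Define

$$I_0=\min_{L}E\big[\{1+(X-L)\ell\}^2\big],\tag{3}$$

where $L$ ranges over affine functions of $V_4$. This is the Fisher information for the log scale of $X$ when its location may depend linearly on $V_4$.

**Theorem 1.** *Assume C.1, and let $L$ attain (3). Let $P_t$ be the law obtained from $P$ by replacing $X$ with $L+e^{-t}(X-L)$. Every $P_t$ belongs to the model, and for all $n$, $m$ and every estimator $\hat\beta$,*

$$\sup_{t\in\mathbb R}E_{P_t}\big[(\log|\hat\beta|-\log|\beta(P_t)|)^2\big]\ge\frac1{nI_0}.$$

*The same holds for any outcome model in which $Y$ depends on $(X,Z,V)$ through $\beta_0+\beta X+\gamma^\top V$, including logistic regression.*

### 3.2 The Exact Limit for a Large Main Study

Call $P$ *anchored* if $a_7\neq0$ or $\epsilon_x$ is not normal. In either case the main study identifies $\theta/\beta$. We need two further conditions.

- **C.2 Tails:** $E\exp\{t|(X,Z,V,Y)|\}<\infty$ for some $t>0$.
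- **C.3 Additional smoothness, only if $P$ is not anchored:** Each of $\epsilon_z$ and $\epsilon_y$ has a density $f$ with a locally absolutely continuous derivative, and $f'/f,\ f''/f\in L^2(f)$.

When $P$ is not anchored, define

$$\psi=\frac{\sigma_x^2}{2}\,\frac{\partial_x^2p(X\mid Z,V)}{p(X\mid Z,V)}-(a_3^\top V_3)\,\ell,
\qquad
I_1=\min_{L,\ b\in\mathbb R}E\big[\{1+(X-L)\ell-b\psi\}^2\big].$$

The first term of $\psi$ is the score for adding a little normal noise to $X$.

**Theorem 2.** *Assume (1) and C.1–C.3, with any number of covariates of each type. Let $I=I_0$ if $P$ is anchored and $I=I_1$ otherwise. Then $I>0$,*

$$v(\nu)\ge\frac{\beta^2}{I}\quad\text{for every }\nu,\qquad\text{and}\qquad\lim_{\nu\to\infty}v(\nu)=\frac{\beta^2}{I}.$$

The limit is approached by explicit moment estimators, given in equation (5) of the SM. They require no density estimation.

For normal errors the limit has a simple form. Let $J_4$ be the residual variance of $\eta$ after linear regression on $V_4$, divided by $\sigma^2$. Then $J_4\ge J$. The variable $e=(X-\eta)/\sigma$ is standard normal and independent of $(Z,V)$, and

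$$1+(X-L)\ell=(1-e^2)-(\eta-L)e/\sigma .$$

The two terms are orthogonal. When $a_3=0$, $\psi$ is proportional to the first. Therefore

$$I=J_4+2\ \text{ if }a_7\ne0,\qquad I=J_4\ \text{ if }a_3=0\text{ and }a_7=0.\tag{4}$$

Given a type 7 covariate with a nonzero coefficient, there are thus two gains over the CRS value $J$. The residual variance contributes 2. In addition, confounders that do not affect the measurement error no longer have to be regressed out of $\eta$.

Without normality the information can be much larger. Suppose $\epsilon_x$ is normal and $\epsilon_z$ has location score $\phi_z=f_z'/f_z$ and Fisher information $i_z$. Then $\ell=-\epsilon_x/\sigma_x^2-\theta\phi_z(\epsilon_z)$, and expanding (3) gives

$$I_0=2+\theta^2\sigma_x^2i_z+(\sigma_x^{-2}+\theta^2i_z)Q,$$

where $Q$ is the residual variance of $a^\top V$ after linear regression on $V_4$. This is unbounded at fixed $R^2$, because $i_z$ is unbounded at fixed $\sigma_z^2$.

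### 3.3 The Eight DAGs at Every Ratio of Sample Sizes

For a single covariate, let $\rho$ denote correlation and put

$$A=\frac{\rho_{XZ}^2}{1-\rho_{XZ}^2},\qquad B=\frac{\rho_{XV}^2}{1-\rho_{XV}^2},\qquad F=\frac{1+\rho_{ZV}^{-2}}{1+\nu}.$$

**Theorem 3.** *Assume (1) with a single covariate, and suppose $(X,Z,V,Y)$ is normal under $P$.*

*(i) Under DAGs 1, 2, 4, 5, 6 and 8, $v(\nu)=v_{\rm CRS}$.*

*(ii) Under DAG 3 with $a\ne0$, $J=A/(1+B)$ and*

$$v(\nu)=v_{\rm CRS}-\frac{\beta^2(1/J-1)^2}{1/J+(1+A)/B+F}.$$

*For given $J$, the supremum of $v_{\rm CRS}/v(\nu)$ over $\nu$ and the other parameters is $(J+1/J)/2$.*

*(iii) Under DAG 7 with $a\ne0$, $J=A+B=R^2/(1-R^2)$ and*

$$v(\nu)=\beta^2\Big\{\frac1{J+4/(2+F+H)}+\frac1{wJ}\Big\},\qquad H=\frac{(A-B)^2(1+J)}{(1+w)JAB}.$$

*Hence $1<v_{\rm CRS}/v(\nu)<(2-R^2)/R^2$, and the ratio tends to the upper limit as $\nu\to\infty$.*

*In each case the bound is attained by a normal-likelihood estimator that remains consistent for all error distributions in (1).*

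The reason for the gain is easiest to see under DAG 7, where

$$\beta^2\,\mathrm{Var}(X)=\frac{\mathrm{Cov}(Y,Z)\,\mathrm{Cov}(Y,V)}{\mathrm{Cov}(Z,V)}.$$

The main study estimates the right side, so the spread of $X$ in the validation study is informative about $\beta$. CRS uses the validation study only through the fitted MEM coefficients.

### 3.4 Generalized Linear Models with Logistic Link

For binary outcomes CRS relies on an approximation [2]. With normal predictors, the limit (4) under DAG 7 can be approached without one.

**Proposition 1.** *Consider DAG 7 with $a\theta\beta\ne0$, in the model where $(X,Z,V)$ is normal and $\operatorname{logit}P(Y=1\mid X,Z,V)=\beta_0+\beta X$. Then $v(\nu)\ge\beta^2(1-R^2)/(2-R^2)$, with equality in the limit $\nu\to\infty$.*

## 4 Numerical Comparison

Table 1 evaluates Theorem 3 at parameter values from the supplement of [2]. These are $n=400$, $m=4600$, $a=0.4$, $\beta=0.5$, $\sigma_z=0.5$, and unit variances for $V$, $\epsilon_x$ and $\epsilon_y$. The entries are asymptotic values, not simulation results.

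**Table 1.** Variance of the best CRS estimator and the efficiency bound ($\times10^{-3}$)

| DAG | $\theta$ | $v_{\rm CRS}/n$ | $v(\nu)/n$ | Ratio | Ratio as $\nu\to\infty$ |
|---|---|---|---|---|---|
| 3 | 0.5 | 1.11 | 1.11 | 1.00 | 1.00 |
| 3 | 0.2 | 5.82 | 4.83 | 1.20 | 1.48 |
| 7 | 0.5 | 0.84 | 0.71 | 1.20 | 2.52 |
| 7 | 0.2 | 2.70 | 1.49 | 1.81 | 6.79 |

For DAG 7, the empirical CRS variances in [2] are 0.87 and 2.79, close to those above. In those simulations, adding the covariate to the MEM reduced the variance by factors of 1.10 and 1.83. A further gain of similar size is therefore available from the same data. The first row has $J=1$, the only value at which DAG 3 allows no gain.

## 5 Discussion

### 5.1 Summary of Main Results

For normal data, the estimators recommended in [2] are efficient among all regular estimators under six of the eight DAGs. Under DAGs 3 and 7 their relative loss is unbounded. Theorem 2 gives the limiting information per validation participant for every combination of covariate types and every error distribution satisfying C.1–C.3.

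### 5.2 Heteroskedastic Measurement Error

Given a type 7 covariate, the assumptions on $\epsilon_x$ and $\epsilon_z$ can be relaxed. Retain the outcome equation in (1), with $\epsilon_y$ independent of $(X,Z,V)$. Replace the other two equations by

$$E[Z\mid X,V]=\theta_0+\theta X+\delta^\top V .$$

The law of $(X,Z,V)$ is otherwise arbitrary, with finite moments and nonsingular covariance. Every covariate may then be associated with $X$, so only types 3, 4, 7 and 8 occur. Let $a$ be the coefficient vector in the linear regression of $X$ on $V$.

**Proposition 2.** *In this model, assume $\beta\theta\ne0$, $a_7\ne0$, C.1 and C.2. Then $v(\nu)\ge\beta^2/I_0$, with equality in the limit $\nu\to\infty$.*

### 5.3 Limitations

The gains rely on the missing arrows and on a common source population. They also require an error-free $X$ in the validation study, whereas CRS tolerates classical error in the reference measurement.

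The convergence in Theorem 2 is not uniform in $P$. The term $F$ shows that a weak covariate needs $m/n$ to be large relative to $\rho_{ZV}^{-2}$. The gains in Theorem 3 are small when the main study term dominates (2). Finally, the estimators used for Theorem 2 depend on whether and how $P$ is anchored, and may involve high-order moments. We have not studied their finite-sample behavior.

## Supplemental Material

### S.1 Proof of Theorem 1

Put $X_t=L+e^{-t}(X-L)$ and substitute $X=e^tX_t+(1-e^t)L$ into the model. This multiplies $\beta$ and $\theta$ by $e^t$, rescales the exposure equation, and changes the intercepts and the coefficients of $V_4$. Every missing arrow remains missing. Thus $P_t$ is in the model and $\log|\beta(P_t)|=\log|\beta|+t$. The substitution works for any outcome model with the stated linear predictor.

The law of the main study does not depend on $t$. In the validation study, $X_t$ has conditional density $e^tp(L+e^t(x-L)\mid z,v)$. Its score in $t$ is $1+(X-L)\ell$, so the information is $I_0$ for every $t$.

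The van Trees inequality [15] applies to likelihoods that are absolutely continuous in $t$ and to absolutely continuous priors vanishing at the ends of an interval. It bounds the Bayes risk under squared error below by the reciprocal of the sum of the expected sample information and the prior information. The prior $k^{-1}\cos^2(\pi t/2k)$ on $[-k,k]$ gives the bound $(nI_0+\pi^2/k^2)^{-1}$. Let $k\to\infty$. ∎

### S.2 A Moment-Matching Lemma

We use four standard facts. See [16] for the asymptotic theory.

1. Along a smooth path, the score of each study is the conditional expectation of the full score. For a polynomial $q$, the derivative of $E_tq$ at zero is $E[q\cdot\text{score}]$.
2. Polynomials are dense in $L^2$ of a law with an exponential moment.
3. By the convolution theorem, a smooth path with validation score $s_1$, main study score $s_2$ and derivative $\dot\beta$ gives $v(\nu)\ge\dot\beta^2/(Es_1^2+\nu Es_2^2)$.
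4. A smooth function of finitely many sample moments is regular if it returns $\beta$ at the population moments of every nearby law in the model. This follows from the Lindeberg theorem and the delta method.

Below, a smooth function is infinitely differentiable near its argument at $P$. Identities are required to hold for all laws in the model whose relevant moments are near those of $P$.

**Lemma.** *Assume C.2. Let $\vartheta\in\mathbb R^d$ be a parameter with first coordinate $\beta$, and let $T=(T_1,\dots,T_d)^\top$ be square integrable functions of $(X,Z,V)$. Suppose that:*

*(a) $\vartheta$ is a smooth function of finitely many moments of the two studies;*

*(b) each moment of $(X,Z,V)$ is a smooth function of $\vartheta$ and finitely many main study moments;*

*(c) for each $u\in\mathbb R^d$, some smooth path has main study score $0$, validation score $u^\top T$, $\dot\beta=\beta u_1$ and $\dot\vartheta=\Lambda u$, where $\Lambda$ is a fixed invertible matrix.*

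*Then $I=\min\{E(u^\top T)^2:u_1=1\}$ is positive, $v(\nu)\ge\beta^2/I$, and $v(\nu)\to\beta^2/I$ as $\nu\to\infty$.*

*Proof.* Let $T^{(K)}$ be the projection of $T$ on the polynomials of degree at most $K$, and put $\mathcal I_K=E[T^{(K)}T^{(K)\top}]$. Take $K$ at least as large as the orders of the moments in (a).

If $u^\top T^{(K)}=0$, all moments in (a) have derivative zero along path $u$. Then $\Lambda u=0$, so $u=0$. Hence $\mathcal I_K$ is positive definite, and so is $E[TT^\top]\succeq\mathcal I_K$. Thus $I>0$. Fact 3 applied to the minimizing $u$ gives the lower bound.

For the upper bound, let $q$ be a maximal vector of monomials in $(X,Z,V)$ of degree at most $K$ with nonsingular covariance $\Omega$ under $P$. By (b), $Eq=M(\vartheta,\omega)$, where $M$ is smooth and $\omega$ is a vector of main study moments. Put $G=\partial_\vartheta M$. Differentiating along the paths in (c) gives $G\Lambda=E[qT^\top]$. Since $ET=0$,

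$$\Lambda^\top G^\top\Omega^{-1}G\Lambda=\mathcal I_K .$$

Let $\tilde\vartheta$ be the plug-in estimator from (a), and let $\bar q$ be the validation mean of $q$. With hats denoting plug-in estimates, define

$$\hat\vartheta=\tilde\vartheta+\hat\Gamma\{\bar q-M(\tilde\vartheta,\hat\omega)\},\qquad \Gamma=(G^\top\Omega^{-1}G)^{-1}G^\top\Omega^{-1}.\tag{5}$$

Its first coordinate is regular by Fact 4. Because $\Gamma G$ is the identity,

$$\hat\vartheta-\vartheta=\Gamma(\bar q-Eq)-\Gamma\,\partial_\omega M\,(\hat\omega-\omega)+o_p(n^{-1/2}).$$

The two terms are independent, and the first row of $\Lambda$ is $(\beta,0,\dots,0)$. So

$$v(\nu)\le\beta^2(\mathcal I_K^{-1})_{11}+C_K/\nu,$$

where $C_K<\infty$ does not depend on $\nu$. Let $\nu\to\infty$ and then $K\to\infty$. By Fact 2, $\mathcal I_K\to E[TT^\top]$, whose inverse has first diagonal entry $1/I$. ∎

### S.3 Proof of Theorem 2

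Put $\lambda=\theta/\beta$. Take $\vartheta=(\beta,a_0,a_4)$ if $P$ is anchored, and $\vartheta=(\beta,a_0,a_4,\lambda)$ otherwise. We verify the conditions of the Lemma.

**Condition (a).** Linear regressions in the validation study give $a_0$, $a$ and $\theta$. The coefficient of $Z$ in the regression of $Y$ on $(Z,V)$ is $\beta\alpha_1$, and $\alpha_1\ne0$ because $\theta\neq0$. This gives $\beta$ and $\lambda$.

**Condition (b).** The main study regressions on $V$ are

$$Z=c_0+c^\top V+W_1,\qquad Y=g_0+g^\top V+W_2,$$

where $c=\theta a+\delta$, $g=\beta a+\gamma$, $W_1=\theta\epsilon_x+\epsilon_z$ and $W_2=\beta\epsilon_x+\epsilon_y$. Let $\kappa_{i,j}$ be the joint cumulant of $i$ copies of $W_1$ and $j$ copies of $W_2$. It is a smooth function of main study moments. By independence,

$$\kappa_{i,j}=\theta^i\beta^j\kappa_{i+j}(\epsilon_x)\qquad(i,j\ge1).$$

If $a_7\ne0$, then $c_7=\lambda g_7$ with $g_7\neq0$, which determines $\lambda$. If $\epsilon_x$ is not normal, C.2 implies $\kappa_k(\epsilon_x)\ne0$ for some $k\ge3$, and then $\lambda=\kappa_{k-1,1}/\kappa_{k-2,2}$. So $\lambda$ is either a smooth function of main study moments or a coordinate of $\vartheta$.

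Now $\theta=\lambda\beta$, $a_3=c_3/\theta$, $a_7=g_7/\beta$ and $a_8=g_8/\beta$. The other entries of $a$ are zero or belong to $\vartheta$. For $k\ge2$,

$$\kappa_k(\epsilon_x)=\frac{\kappa_{k-1,1}}{\theta^{k-1}\beta},\qquad \kappa_k(\epsilon_z)=\kappa_{k,0}-\lambda\kappa_{k-1,1}.$$

Each moment of $(X,Z,V)$ is a polynomial in these quantities, $a_0$, $c_0$, $c$ and the moments of $V$. This proves (b).

**Condition (c), anchored case.** Replace $X$ by

$$X_t=e^{-u_1t}X-t(u_2+u_3^\top V_4).\tag{6}$$

As in S.1, the law stays in the model and the main study is unchanged. By C.1 this location-scale path is smooth, with validation score

$$u_1(1+X\ell)+(u_2+u_3^\top V_4)\ell .$$

The derivative of $(\beta,a_0,a_4)$ is $(\beta u_1,\,-u_1a_0-u_2,\,-u_1a_4-u_3)$, which is invertible in $u$. The parameter $\lambda$ is unchanged. The Lemma gives the theorem with $I=I_0$.

**Condition (c), remaining case.** Now $\epsilon_x$ is normal and $a_7=0$. We need one more path, which changes $\lambda$. Put

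$$s_z=\frac{\theta^2\sigma_x^2}{2}\frac{f_z''}{f_z},\qquad s_y=-\frac{\beta^2\sigma_x^2}{2}\frac{f_y''}{f_y}.$$

Integration by parts gives $\int f''q=\int fq''$ for polynomials $q$. This is justified by smooth cutoffs and C.3. In particular, $s_z$ and $s_y$ have mean zero.

Let $\epsilon_{z,t}$ have density proportional to $f_z/(1+e^{-2ts_z})$, and define $\epsilon_{y,t}$ likewise. These paths have scores $s_z$ and $s_y$ [16, Example 25.16]. Their densities are bounded by a multiple of the original ones, so their moments are locally bounded. By the integration identity, their variances have derivatives $\theta^2\sigma_x^2$ and $-\beta^2\sigma_x^2$, and all their other cumulants have derivative zero.

Let $a(t)$ equal $a$ with $a_3$ replaced by $e^ta_3$. With independent errors, set

$$
\begin{aligned}
X&=a_0+a(t)^\top V+e^{t/2}\epsilon_x,\\
Z&=c_0+c^\top V+\theta e^{-t/2}\epsilon_x+\epsilon_{z,t},\\
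Y&=g_0+g^\top V+\beta e^{t/2}\epsilon_x+\epsilon_{y,t}.
\end{aligned}\tag{7}
$$

After absorbing the error means into the intercepts, this has the form (1) with

$$\beta(t)=\beta,\quad\theta(t)=\theta e^{-t},\quad\delta(t)=c-\theta e^{-t}a(t),\quad\gamma(t)=g-\beta a(t).$$

The vector $\delta(t)$ vanishes on types 1, 3, 5 and 7, where the last uses $a_7=0$. The vector $\gamma(t)$ vanishes on types 5–8. So (7) stays in the model. It has $\dot\lambda=-\lambda$ and leaves $(\beta,a_0,a_4)$ fixed.

The path combines the changes of error density with an affine change of variables. By C.3 and the normality of $\epsilon_x$, the change of variables alone is differentiable in quadratic mean. It also acts isometrically, and continuously in $t$, on square roots of densities. The combined path is therefore smooth, and the scores add.

The two main study residuals in (7) have constant covariance $\theta\beta\sigma_x^2$. Their variances have derivatives $-\theta^2\sigma_x^2+\theta^2\sigma_x^2=0$ and $\beta^2\sigma_x^2-\beta^2\sigma_x^2=0$. Their other cumulants also have derivative zero, because $\epsilon_x$ is normal. Thus every moment of $(Y,Z,V)$ has derivative zero. By Facts 1 and 2, the main study score is zero.

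Differentiating the validation density gives the score

$$\frac12\Big(\frac{\epsilon_x^2}{\sigma_x^2}-1\Big)+\theta\epsilon_x\phi_z(\epsilon_z)+s_z(\epsilon_z)+(a_3^\top V_3)\Big\{\frac{\epsilon_x}{\sigma_x^2}+\theta\phi_z(\epsilon_z)\Big\}.$$

This equals $\psi$, since $p(x\mid z,v)$ is proportional to the product of the densities of $\epsilon_x$ and $\epsilon_z$.

Finally, run (7) at speed $u_4$ and apply (6). The scores again add, so (c) holds with $T=(1+X\ell,\ \ell,\ V_4\ell,\ \psi)$. The Lemma gives $I=I_1$. ∎

### S.4 Proof of Theorem 3

**Reduction to the normal submodel.** Each law in (1) has the same first two moments as a normal law with the same coefficients. The parameters of that normal law are smooth functions of the means and covariances of the two studies. Start from the resulting moment estimator and take one Fisher scoring step for the normal likelihood.

This estimator is consistent throughout (1) and regular by Fact 4. At $P$ it attains the information bound of the normal submodel. By Fact 3, that bound equals $v(\nu)$. It remains to compute it.

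**Part (i).** Consider normal laws that keep $\sigma^2$, $\tau^2$ and the law of $(Z,V)$ fixed, with

$$E_t[X\mid Z,V]=\eta-t\beta\sigma^2h,\qquad E_t[Y\mid Z,V]=E[Y\mid Z,V]+t\tau^2h/\nu .$$

Put $\beta(t)=(\beta+t\tau^2/\nu)/(1-t\beta\sigma^2)$. Then $E_t[Y\mid Z,V]-\beta(t)E_t[X\mid Z,V]$ is affine in $V$ under DAGs 1, 2 and 4, and constant under DAGs 5, 6 and 8. So the outcome equation holds with effect $\beta(t)$ and error variance $\tau^2-\beta(t)^2\sigma^2$, which is positive for small $t$.

DAGs 4 and 8 impose no other restriction. Under DAGs 1, 2, 5 and 6 we have $\mathrm{Cov}(h,V)=0$, so $\mathrm{Cov}(X,V)$ remains zero. Under DAGs 1 and 5, $\mathrm{Cov}(Z,V)$ also remains zero. The path therefore stays in the DAG.

It has $\dot\beta=\beta^2\sigma^2+\tau^2/\nu$ and information $(\beta^2\sigma^2+\tau^2/\nu)E[h^2]$. Fact 3 gives $v(\nu)\ge v_{\rm CRS}$. Equality follows because CRS is regular.

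**The constraint in DAGs 3 and 7.** Let $c$ and $s^2$ be the slope and residual variance of $Z$ on $V$. The $(Z,V)$ entry of the inverse covariance matrix of $(X,Z,V)$ is $\alpha_1\alpha_2/\sigma^2-c/s^2$. Near $P$, DAGs 3 and 7 are therefore the submodels of DAGs 4 and 8 defined by

$$D=x_1+x_2-\log\sigma^2-\log|c/s^2|=0,\qquad x_i=\log|\alpha_i| .$$

Write var and cov for entries of the inverse information in the larger model, per validation participant. The usual formula for a bound under one constraint gives

$$\frac{v(\nu)}{\beta^2}=\mathrm{var}(\log|\beta|)-\frac{\mathrm{cov}(\log|\beta|,D)^2}{\mathrm{var}(D)}.\tag{8}$$

By part (i), the first term is $v_{\rm CRS}/\beta^2$.

Standardize $X$, $Z$ and $V$ under $P$. The information is block diagonal between the law of $(Z,V)$, the intercepts, the residual variances and the slopes. We have $\mathrm{var}(\log\sigma^2)=2$. Both studies observe $(Z,V)$, so

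$$\mathrm{var}(\log|c/s^2|)=\frac{(1-\rho_{ZV}^2)/\rho_{ZV}^2+2}{1+\nu}=F .$$

Since $Z\perp V\mid X$ under $P$,

$$\sigma^2=\frac1{1+A+B},\quad\alpha_1=\frac{\sigma^2A}{\rho_{XZ}},\quad\alpha_2=\frac{\sigma^2B}{\rho_{XV}},\quad\rho_{ZV}=\rho_{XZ}\rho_{XV}.$$

The validation information for $(x_1,x_2)$ and its inverse are then

$$\Sigma^{-1}=\sigma^2\begin{pmatrix}A(1+A)&AB\\AB&B(1+B)\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}(1+B)/A&-1\\-1&(1+A)/B\end{pmatrix}.$$

**Part (ii).** In DAG 4 the slopes of $Y$ on $(Z,V)$ vary freely. If $\mu_1$ is the slope on $Z$, then $\log|\beta|=\log|\mu_1|-x_1$. Also $J=1/\Sigma_{11}$. Hence

$$\mathrm{cov}(\log|\beta|,D)=1-\frac1J,\qquad\mathrm{var}(D)=\Big(\frac1J+\frac{1+A}B-2\Big)+2+F,$$

and (8) gives the formula.

Because $(1+A)/B>J$, the subtracted term in (8) is at most $(1/J-1)^2/(1/J+J)$. Therefore

$$\frac{v(\nu)}{\beta^2}\ge\frac1{wJ}+\frac1J\cdot\frac{2}{J+1/J}\ge\frac{2}{J+1/J}\cdot\frac{v_{\rm CRS}}{\beta^2}.$$

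Equality is approached by letting $\nu\to\infty$ and then $B\to\infty$ with $A=J(1+B)$.

**Part (iii).** In DAG 8 the logarithms of the absolute outcome slopes are $x_i+\log|\beta|$. Their main study information is $w\Sigma^{-1}$. Here $J=A+B$. Put

$$\xi_1=(Ax_1+Bx_2)/J,\qquad\xi_2=x_2-x_1 .$$

Since $\Sigma(A,B)^\top=(1,1)^\top$, in these coordinates $\Sigma$ is diagonal, with entries $1/J$ and $J(1+J)/(AB)$. The total information for $(\xi_1,\ \xi_1+\log|\beta|,\ \xi_2)$ is thus diagonal, with entries

$$J,\qquad wJ,\qquad\frac{(1+w)AB}{J(1+J)} .$$

From $x_1+x_2=2\xi_1+(A-B)\xi_2/J$ we obtain

$$\mathrm{cov}(\log|\beta|,D)=-2/J,\qquad\mathrm{var}(D)=4/J+H+2+F .$$

Substitution in (8) gives the formula. The inequalities follow from $0<4/(2+F+H)<2$ and $(J+2)/J=(2-R^2)/R^2$. The limit follows because $F$, $H$ and $1/w$ tend to zero. ∎

### S.5 Proof of Proposition 1

Apply the Lemma with $\vartheta=(\beta,EX)$. The paths (6) give (c), and the calculation leading to (4) gives $I=2+R^2/(1-R^2)$.

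Let $N=\operatorname{sign}(\beta)(X-EX)/\mathrm{sd}(X)$, and write the linear predictor as $b_0+b_1N$, where $b_1=|\beta|\,\mathrm{sd}(X)$. Put $k=\mathrm{Cov}(Y,N)>0$. Under DAG 7,

$$\mathrm{Cov}(Y,Z)=k\,\mathrm{Cov}(N,Z),\qquad\mathrm{Cov}(Y,V)=k\,\mathrm{Cov}(N,V),$$

$$\mathrm{Cov}(Z,V)=\mathrm{Cov}(N,Z)\,\mathrm{Cov}(N,V)\neq0 .$$

So $k$ and the parameters of the normal law of $(N,Z,V)$ are smooth functions of main study moments.

The pair $(EY,k)$ is the gradient in $(b_0,b_1)$ of $E\log(1+e^{b_0+b_1N})$. This function has a positive definite Hessian, so its gradient has a smooth inverse. Hence $b_1$ is also a smooth function of main study moments. The sign of $\beta$ is that of $\mathrm{Cov}(N,Z)\,\mathrm{Cov}(X,Z)$. The relations $|\beta|=b_1/\mathrm{sd}(X)$ and $X=EX+b_1N/\beta$ now give (a) and (b). ∎

### S.6 Proof of Proposition 2

Apply the Lemma with $\vartheta=(\beta,\beta_0,\gamma_4)$. The best linear predictor of $Y$ from $(Z,V)$ is $\beta_0+\beta\eta+\gamma^\top V$, and $\alpha_1\ne0$. This gives (a). The paths (6) stay in the model and have $\dot\vartheta=\beta u$, which gives (c) with $I=I_0$.

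For (b), let $c=\theta a+\delta$ and $g=\beta a+\gamma$ be the regression coefficients of $Z$ and $Y$ on $V$. As before, $c_7=\lambda g_7$ determines $\lambda=\theta/\beta$, and then $\gamma_3=g_3-c_3/\lambda$. Define

$$U=\beta_0+\beta X+\gamma^\top V,\qquad Z^\circ=EY+\frac{Z-EZ-(c-\lambda g)^\top(V-EV)}{\lambda}.$$

Then $Y=U+\epsilon_y$ and $E[Z^\circ\mid X,V]=U$. Consequently, for $k\ge0$,

$$E[Z^\circ Y^k]=\sum_{i=0}^k\binom ki E[U^{i+1}]E[\epsilon_y^{k-i}],\qquad
E[Y^{k+1}]=\sum_{i=0}^{k+1}\binom{k+1}iE[U^i]E[\epsilon_y^{k+1-i}].$$

Given the moments of $U$ and $\epsilon_y$ up to order $k$, the first identity yields $E[U^{k+1}]$ and the second yields $E[\epsilon_y^{k+1}]$. For any monomial $r$ in $(Z,V)$, the identity

$$E[Y^kr]=\sum_{i=0}^k\binom kiE[U^ir]\,E[\epsilon_y^{k-i}]$$

then yields $E[U^kr]$ recursively. So every moment of $(U,Z,V)$ is a smooth function of main study moments. Since $X=(U-\beta_0-\gamma^\top V)/\beta$ and $\gamma_7$ and $\gamma_8$ vanish, (b) follows. ∎
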